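\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\tG}{\tilde G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE\bf A Sharp Threshold for Stealthy Sensor Attacks on Nonlinear Control Systems with Gaussian-Process Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how much damage an attacker can hide when it must learn a nonlinear plant while attacking it. The plant has $n$ directly measured states and Gaussian process noise. The attacker's model error is a Gaussian random field of smoothness $s$, whose amplitude may be arbitrarily small. This field is known to the intrusion detector and is not used by the controller. For every such plant and controller, we give a detector under which, with high probability, the reported time in the safe region exceeds the true one by at most $O(t^{1-n/(4s+2n)}\log t)$ until the alarm. This holds even if the attacker reads and overwrites all sensor and actuator signals. For bounded dynamics and memoryless feedback that improves on open-loop operation, we then find the exact threshold: damage can be hidden from all detectors forever, at a nonincreasing and nonsummable rate $a_t$ per step, if and only if $\sum_t a_t^2\,t^{-2s/(2s+n)}<\infty$. Finally, we evaluate the threshold on a case study.
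\end{abstract}

\section{Introduction}\label{sec:intro}

Cyber-physical systems often close their control loops over networks. An intruder who controls such a network can show the operator a healthy plant while the real one is in an unsafe region. A security analysis must therefore establish how far the reported behavior can depart from the real one without an alarm.

Much is known when the attacker has an exact model. For linear time-invariant (LTI) plants, unstable modes enable stealthy false-data injection~\cite{mo}, and access to both sensors and actuators enables covert attacks~\cite{smith}. Stealthiness against arbitrary detectors was studied through the Kullback--Leibler (KL) divergence in~\cite{bai}. Khazraei and Pajic~\cite{kp22} considered nonlinear plants and required the advantage of every detector to stay below $\epsilon$ \emph{for all time}. They showed that an incrementally unstable plant in an incrementally exponentially stable loop can be driven arbitrarily far under this requirement. Their later work~\cite{kp23} allows imperfect knowledge of the state, but still uses the exact dynamics. Active defenses such as watermarking~\cite{sk} and moving targets~\cite{ws} rely on a continuing supply of randomness that the attacker cannot see.

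However, a general nonlinear function cannot be identified exactly from finitely many noisy samples, and~\cite{kp22} leaves open what an attacker with limited knowledge of the dynamics can do. Data-driven attacks have been designed against particular detectors (e.g.,~\cite{klearn,mairaj}). The setting closest to ours is that of learning-based attacks~\cite{khojasteh,rangi}, in which the defender knows the plant and the attacker learns it. The work~\cite{khojasteh} analyzes a variance test, including against Gaussian-process learning of scalar nonlinear plants. The work~\cite{rangi} bounds the deception time against general detectors for linear plants. In both, the attacker first listens and then simulates an estimated model. Nonlinear plants, and attackers that alternate between listening and forging, are listed as open directions in~\cite{rangi}.

Here we allow \emph{every} causal attacker. We consider plants with $n$ directly measured states and nondegenerate Gaussian process noise. The attacker's model error is a fixed random function of the state, drawn from a Gaussian prior of smoothness $s$ (e.g., a Mat\'ern prior). The detector knows this function, the controller does not use it, and all probabilities are averaged over it. We measure an attack by its \emph{hidden damage} $\Delta_t$: the reported time in the safe region minus the true time, with a smoothed boundary. Our contributions are threefold.

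First, for every such plant and controller, an explicit detector enforces $\Delta_t=O(t^{1-n/(4s+2n)}\log t)$ with high probability at all times before its alarm (Theorem~\ref{thm:bound}). No stability assumption is needed, and the actuators may be compromised too. Hence an arbitrarily small uncertainty of this kind rules out the permanent, undetected loss of the plant that an exact model makes possible.

Second, in the same generality, an attacker that accumulates damage at a nonincreasing rate $a_t$ is detected almost surely if $\sum_ta_t^2t^{-2s/(2s+n)}=\infty$ (Theorem~\ref{thm:nec}).

Third, this condition is exact for bounded dynamics and memoryless feedback that improves on open-loop operation. If the series converges and $\sum_ta_t=\infty$, a sensor attack achieves the rate $a_t$ and is $\epsilon$-stealthy for all time, with $\epsilon$ arbitrarily small (Theorem~\ref{thm:suf}).

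The exponent has a precedent in statistics. In \emph{sample amplification}~\cite{agsv,aghsv}, $N$ independent samples from a typical $D$-dimensional model can be turned, offline, into about $N+N/\sqrt D$ samples. One method of~\cite{aghsv} hides samples from a learned model at random positions, and our attack borrows this idea. Taking $D=t^{n/(2s+n)}$ in that law suggests our exponent. In a control loop, however, the attacker influences where the samples are taken, must act causally, and faces one detection budget over an infinite horizon. The quantity to be bounded is also physical damage rather than a sample count. Our main tool is an exact identity that expresses the hidden damage as the trace of a difference of two information matrices. We use it in the manner of the van Trees inequality~\cite{gl}, with a statistic of the $\chi^2$ type familiar from nonparametric testing~\cite{ingster}. The square-summability criterion is in the spirit of Kakutani's dichotomy~\cite{kakutani}, and authentication by fixed physical disorder appears in~\cite{pappu}.

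Section~\ref{sec:prelim} collects Gaussian preliminaries. Sections~\ref{sec:model} and~\ref{sec:formal} define the system and the attack requirements. Section~\ref{sec:main} proves the results, Section~\ref{sec:case} gives a case study, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{H^p}$ for the $L^2$-Sobolev norm of order $p$ on $\R^n$. The sequence $x_0,\dots,x_t$ is $x_{0:t}$. Total variation is $TV(\PP,\QQ)=\sup_E|\PP(E)-\QQ(E)|$. The positive constants $c,C$ may change from line to line. They may depend on the system and the prior, but not on time. In the bounds on attackers they do not depend on the attack.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:field}
A centered stationary Gaussian field $\xi$ on $\R^n$ has \emph{smoothness} $s>0$ if
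$\E\,\xi(x)\xi(x')=\int e^{\mathrm{i}\omega^T(x-x')}\varrho(\omega)\,d\omega$,
where $\varrho(\omega)$ lies between two positive multiples of $(1+\|\omega\|^2)^{-s-n/2}$.
\end{definition}

This includes Mat\'ern fields of any amplitude and length scale. We use two standard consequences of the spectral representation (see, e.g.,~\cite{vz}). First, for $0<s'<\min(s,1)$,
\begin{equation}\label{eq:holder}
\E|\xi(x)-\xi(x')|^2\le C\|x-x'\|^{2s'},
\end{equation}
so we may take $\xi$ to be continuous. Second, its Cameron--Martin space is $H^{s+n/2}$. Thus, each $\psi\in C_c^\infty(\R^n)$ has an associated variable $W(\psi)$ in the closed linear span of the field, linear in $\psi$, such that
\begin{equation}\label{eq:PW}
\E\,W(\psi)\xi(x)=\psi(x),\quad
\E\,W(\psi)^2\le C\|\psi\|_{H^{s+n/2}}^2 .
\end{equation}
Throughout, we put
\[
\gamma=\frac{n}{2s+n},\qquad r_t=t^{-s/(2s+n)},
\]
so that $r_t^2=t^{\gamma-1}$. The sequence $r_t$ is the usual rate at which such a field is learned from $t$ noisy samples.

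\begin{lemma}\label{lem:quad}
Let $S,T\in\R^D$ be jointly Gaussian, with $\E S=0$, $\Cov(S)=G$, and a symmetric cross-covariance $\Cov(T,S)=\tG$. Define
\[
Y=\|T\|^2-\tr\tG,\quad Z=\|S\|^2-\tr G,
\]
and $\Delta=\tr(\tG-G)$. Then, for all $z>0$ and $k\ge1$,
\begin{align}
\mathbb{P}\big(Y<\Delta-4\|\tG\|\sqrt{Dz}\big)&\le e^{-z},\label{eq:qa}\\
\mathbb{P}\big(Y<Z+\Delta-2k^6\|G\|\big)&\le 3k^{-2}.\label{eq:qb}
\end{align}
\end{lemma}

\begin{proof}
Since $\Cov(T-S)\succeq0$, we have $\Cov(T)\succeq2\tG-G$. Let $\mu_i$ be the positive parts of the ordered eigenvalues of $2\tG-G$. Then $\mu_i\le2\|\tG\|$ and $\sum_i\mu_i\ge\tr\tG+\Delta$, and the $i$th eigenvalue of $\Cov(T)$ is at least $\mu_i$. Shifting a centered normal variable makes its square stochastically larger. Hence $\|T\|^2$ stochastically dominates $\sum_i\mu_i\zeta_i^2$, with $\zeta_i$ independent standard normal. By \cite[Lemma~1]{lm},
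\[
\mathbb{P}\Big(\sum_i\mu_i(\zeta_i^2-1)<-2\|\mu\|\sqrt z\Big)\le e^{-z},
\]
which gives~\eqref{eq:qa}.

For~\eqref{eq:qb}, let $R=T-S$ and $v=\E\|R\|^2$. The case $v=0$ is trivial. We have $\E R^TS=\Delta$ and
\begin{equation}\label{eq:split}
Y-Z-\Delta=\|R\|^2+2(R^TS-\Delta).
\end{equation}
The $i$th row of $\Cov(R,S)$ has squared norm at most $\|G\|\Var(R_i)$. The formula for Gaussian fourth moments therefore gives
\[
\Var(R^TS)\le\E R^TGR+\|\Cov(R,S)\|_F^2\le2\|G\|v .
\]
So $|R^TS-\Delta|\le k\sqrt{2\|G\|v}$, except with probability $k^{-2}$.

Next, let $m_i,\sigma_i^2$ be the means and variances of $R$ in an eigenbasis of its covariance. For $\theta>0$, the inequality $e^x\ge1+x$ yields
\begin{align*}
\big(\E e^{-\theta\|R\|^2/2}\big)^{-2}
&=\prod_i(1+\theta\sigma_i^2)\,e^{\theta m_i^2/(1+\theta\sigma_i^2)}\\
&\ge\prod_i(1+\theta\sigma_i^2+\theta m_i^2)\ge\theta v .
\end{align*}
With $\theta=k^4/v$, Markov's inequality shows that $\|R\|^2\ge k^{-4}v$, except with probability $\sqrt e\,k^{-2}$. Outside the two exceptional events, \eqref{eq:split} is at least
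$k^{-4}v-2k\sqrt{2\|G\|v}\ge-2k^6\|G\|$.
\end{proof}

\section{System Model}\label{sec:model}

We now describe the components of the loop and what each of them knows.

\subsection{System and Attack Model}

\subsubsection{Plant}
The state $x_t\in\R^n$ starts at $x_0=0$ and obeys
\begin{equation}\label{eq:plant}
x_{t+1}=f_0(x_t,u^a_t)+g(x_t)+w_t,\qquad y_t=x_t .
\end{equation}
Here $u_t^a$ is the applied input, and $f_0$ is a publicly known measurable function. The noises $w_t$ are independent $\mathcal N(0,I)$ vectors, independent of $g$. We write $f(x,u)=f_0(x,u)+g(x)$. This is the plant of~\cite{kp22} with full-state measurements, no sensor noise, and whitened process noise.

The safe and unsafe regions are $\mathbf S=\{\|x\|\le R_{\mathbf S}\}$ and $\mathbf U=\{\|x\|\ge\alpha\}$, where $0<R_{\mathbf S}<\alpha$. Let $\X$ be a closed cube containing $\{\|x\|\le\alpha\}$. The function $g=(g_1,\dots,g_n)$ vanishes outside $\X$. On $\X$, its components are independent copies of a field of smoothness $s$. It is drawn once and never changes.

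\subsubsection{Control Unit}
The controller receives a reported state $e_t$, with $e_0=0$. It draws $u_t$ from a distribution that depends on $e_{0:t}$ and $u_{0:t-1}$, but not otherwise on $g$. It may be nonlinear, dynamic and randomized. We call the sequence $(e_t,u_t)_{t\ge0}$ the \emph{record}. Without an attack, $e_t=x_t$ and $u_t^a=u_t$.

\subsubsection{Attack Model}
The attacker knows $f_0$, the prior of $g$, the controller and the design of the detector. It does not know $g$. At time $t$ it reads $x_t$ and chooses $e_t$. It then reads $u_t$ and chooses $u_t^a$. These choices are arbitrary randomized functions of all that it has seen, with no limit on memory or computation. A \emph{sensor attack} is one with $u_t^a=u_t$ for all $t$.

Let $\mathcal F_t$ be generated by all states, reports, inputs and internal variables of the attacker, up to and including the choice of $e_t$. Let $\mathcal G_t=\mathcal F_t\vee\sigma(g)$.

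\subsubsection{Intrusion Detector}
As in~\cite{khojasteh,rangi}, the defender knows the plant; Corollary~\ref{cor:inexact} relaxes this. A detector is a stopping time $\tau$, the alarm time, for the filtration
\[
\mathcal R_t=\sigma(g,e_{0:t},u_{0:t}).
\]
Only what happens up to the alarm matters, so we define all signals as if the alarm were never acted upon.

\section{Formalizing Stealthiness Requirements}\label{sec:formal}

Let $\PP$ and $\QQ$ denote probability without and with the attack. Both include the draw of $g$. Distances between them always refer to the joint law of $g$ and the record. The \emph{false-alarm probability} of a detector is $\PP(\tau<\infty)$, taken over the whole infinite horizon.

\begin{definition}\label{def:stealth}
An attack is \emph{$\epsilon$-stealthy} if $\QQ(\tau\le t)-\PP(\tau\le t)\le\epsilon$ for every detector $\tau$ and every $t$. Equivalently, $TV(\PP,\QQ)\le\epsilon$.
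\end{definition}

This is the notion of~\cite{kp22}, with $g$ among the data of the detector.

\subsection{Formalizing the Attack Impact}

Gaussian noise eventually takes even an unattacked plant into $\mathbf U$. We therefore count time, rather than ask whether $\mathbf U$ is ever reached. Fix a smooth $\phi:\R^n\to[0,1]$ that equals $1$ on $\mathbf S$ and $0$ on $\mathbf U$, and let $\chi=\phi^2$.

\begin{definition}
The \emph{hidden damage} up to time $t$ is
\[
\Delta_t=\sum_{j<t}\big(\chi(e_j)-\chi(x_j)\big).
\]
\end{definition}

A step in which the report is safe and the plant is unsafe contributes $1$, and the reverse situation contributes $-1$. Thus $\Delta_t$ is the net amount by which the record overstates safe operation.

\begin{definition}
A \emph{damage rate} is a positive nonincreasing sequence $(a_t)_{t\ge1}$ with $\bar a_t:=a_1+\dots+a_t\to\infty$. It is \emph{attainable} if there is a $p>0$ such that, for every $\epsilon>0$, some $\epsilon$-stealthy attack satisfies
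\[
\QQ(\Delta_t\ge\bar a_t\text{ for all large }t)\ge p .
\]
\end{definition}

\section{Vulnerability Analysis under Model Uncertainty}\label{sec:main}

The analysis rests on one observation. To report convincingly that the plant spends time in a region, the attacker must reproduce $g$ there to the accuracy that so many visits would reveal. It obtains that accuracy only from real visits.

\subsection{Local Residual Statistics}

Fix a smooth $\vartheta$, compactly supported in $(-1,1)^n$, with $\sum_{i\in\mathbb Z^n}\vartheta(x-i)^2=1$. For each \emph{level} $k\ge1$, set
\[
N_k=2^k,\quad h_k=N_k^{-1/(2s+n)},\quad L_k=N_k^{1-\gamma/2}.
\]
Let $\psi^k(x)$ be the vector of those functions $\phi(x)\vartheta(x/h_k-i)$ that are not identically zero. Its dimension is $D_k\le CN_k^\gamma$, and
\begin{equation}\label{eq:partition}
\|\psi^k(x)\|^2=\chi(x)\le1 .
\end{equation}
At most $2^n$ of the supports meet at any point. Hence
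\begin{equation}\label{eq:sob}
\|v^T\psi^k\|_{H^p}^2\le C_p\,h_k^{\,n-2p}\|v\|^2
\end{equation}
for integers $p\ge0$, and by interpolation for all real $p\ge0$.

Apply~\eqref{eq:PW} to the field that defines $g_1$ and to each entry of $\psi^k$, and take conditional expectations given $g$. This produces a centered vector $W^k$ that is a function of $g_1$ and is jointly Gaussian with it. With $\Lambda_k=\Cov(W^k)$, we get from~\eqref{eq:sob}
\begin{equation}\label{eq:W}
\E\,W^kg_1(x)=\psi^k(x),\qquad\|\Lambda_k\|\le CN_k^{1-\gamma}.
\end{equation}
The first identity holds on all of $\R^n$, as both sides vanish outside $\X$.

Let $\tilde\varepsilon_j$ be the first coordinate of the reported residual $e_{j+1}-f(e_j,u_j)$, and let $\varepsilon_j$ be the first coordinate of $w_j$. For $0\le t\le N_k$, the detector can compute
\begin{align*}
T^k_t&=\sum_{j<t}\psi^k(e_j)\tilde\varepsilon_j-W^k,\\
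\tG^k_t&=\sum_{j<t}\psi^k(e_j)\psi^k(e_j)^T+\Lambda_k,\\
Y^k_t&=\|T^k_t\|^2-\tr\tG^k_t .
\end{align*}
Define $S^k_t$, $G^k_t$ and $Z^k_t$ by the same three formulas, with $(x_j,\varepsilon_j)$ in place of $(e_j,\tilde\varepsilon_j)$. The two triples coincide when there is no attack. By~\eqref{eq:partition}, under every attack,
\begin{equation}\label{eq:identity}
\Delta_t=\tr\big(\tG^k_t-G^k_t\big).
\end{equation}

\begin{lemma}\label{lem:post}
Under every attack, conditionally on $\mathcal F_t$, the pair $(S^k_t,T^k_t)$ is Gaussian, with $S^k_t\sim\mathcal N(0,G^k_t)$ and $\Cov(T^k_t,S^k_t)=\tG^k_t$.
\end{lemma}

\begin{proof}
The rules of the attacker and the controller do not involve $g$. By Bayes' formula, the law of $g_1$ given $\mathcal F_t$ is therefore its prior reweighted by
\[
\exp\Big(-\tfrac12\sum_{j<t}(z_j-g_1(x_j))^2\Big),
\]
where $z_j$ is the first coordinate of $x_{j+1}-f_0(x_j,u_j^a)$. This is also the posterior in the regression model $z_j=g_1(x_j)+\varepsilon_j$ with \emph{deterministic} points $x_j$. We may thus compute in that model, holding the $x_j,e_j,u_j$ fixed. Dropping indices, we have
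\begin{align*}
S&=\textstyle\sum_j\psi(x_j)\varepsilon_j-W,\\
T&=\text{const}-\textstyle\sum_j\psi(e_j)g_1(e_j)-W,
\end{align*}
and $S,T,z$ are jointly Gaussian. By~\eqref{eq:W},
\[
\Cov(S,z_j)=\psi(x_j)-\psi(x_j)=0,
\]
while $\E S=0$, $\Cov(S)=G$ and $\Cov(T,S)=\tG$. Since $S$ is independent of $z$, conditioning on $z$ changes none of these three quantities.
\end{proof}

The next lemma controls the statistics of the real plant.

\begin{lemma}\label{lem:true}
Under every attack, and also without one, the following hold for $1\le k\le l$ and $z\ge0$:
\begin{align}
\QQ\big(\|G^k_{N_k}\|>(C+z)N_k^{1-\gamma}\big)&\le CN_k^\gamma e^{-zN_k^{1-\gamma}},\label{eq:count}\\
\E\max_{t\le N_k}(Z^k_t)^2&\le CL_k^2,\label{eq:max}\\
\big|\E\,Z^k_{N_k}Z^l_{N_l}\big|&\le CL_kL_l\,2^{-\gamma(l-k)/2}.\label{eq:cross}
\end{align}
\end{lemma}

\begin{proof}
We omit the level when only one is involved. For $t\ge1$, the state $x_t$ has a density bounded by $(2\pi)^{-n/2}$ given $\mathcal G_{t-1}$. So it lies in the support of the entry $\psi_i$ with conditional probability at most $CN^{-\gamma}$. The number $n_i$ of such visits before time $N$ then satisfies $\E e^{n_i}\le e^{CN^{1-\gamma}}$. By Cauchy--Schwarz and~\eqref{eq:partition},
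\[
(v^T\psi(x))^2\le\sum_iv_i^2\,\mathbf 1\{\psi_i(x)\ne0\}.
\]
Hence $\|G_N\|\le\max_in_i+\|\Lambda\|$. Markov's inequality and a union bound give~\eqref{eq:count}.

The process $Z_t$ is a $\mathcal G_t$-martingale, because
\[
Z_{t+1}-Z_t=2\varepsilon_t\,\psi(x_t)^TS_t+\chi(x_t)(\varepsilon_t^2-1).
\]
For $1\le t\le N$, we have $\E\|S_{t-1}\|^2\le\tr\Lambda+N\le CN$ and $\E\|S_t-S_{t-1}\|^2\le1$. The density bound and~\eqref{eq:sob} with $p=0$ give
\[
\E(\psi(x_t)^TS_t)^2\le CN^{-\gamma}\E\|S_{t-1}\|^2+2\le CN^{1-\gamma}.
\]
For $t=0$ the same bound follows from~\eqref{eq:W}. Therefore
\begin{equation}\label{eq:incr}
\E(Z_t-Z_0)^2\le CtN^{1-\gamma},\qquad t\le N .
\end{equation}
Also $\E Z_0^2=2\|\Lambda\|_F^2\le CN^{2-\gamma}$. Doob's inequality now gives~\eqref{eq:max}.

By the martingale property, the expectation in~\eqref{eq:cross} equals
\[
\E\,Z^k_0Z^l_0+\E\,(Z^k_{N_k}-Z^k_0)(Z^l_{N_k}-Z^l_0).
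\]
By~\eqref{eq:incr}, the second term is at most $CL_kL_l(N_k/N_l)^{1/2}$ in absolute value. The first term is
\begin{align*}
2\|\Cov(W^k,W^l)\|_F^2&\le2D_k\|\Lambda_k\|\|\Lambda_l\|\\
&\le CL_kL_l(N_k/N_l)^{\gamma/2}.
\end{align*}
This proves~\eqref{eq:cross}.
\end{proof}

\subsection{A Bound on the Hidden Damage at All Times}

For a constant $K$, let $\tau_K$ be the first $t\ge2$ at which, with $k=\lceil\log_2t\rceil$,
\begin{equation}\label{eq:detector}
\|\tG^k_t\|>KN_k^{1-\gamma}\quad\text{or}\quad Y^k_t>KkL_k .
\end{equation}
The first test checks that the reports do not cluster. The second checks that the local sums of residuals are not too large.

\begin{theorem}\label{thm:bound}
Consider any plant and controller from Section~\ref{sec:model}. For every $\delta\in(0,1)$ there are $K$ and $C_\delta$ such that $\PP(\tau_K<\infty)\le\delta$ and, under every attack, with probability at least $1-\delta$,
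\begin{equation}\label{eq:bound}
\Delta_t\le C_\delta\,t^{1-\gamma/2}\log t\quad\text{for all }2\le t<\tau_K .
\end{equation}
For an $\epsilon$-stealthy attack, the inequality holds for all $t\ge2$ with probability at least $1-\epsilon-2\delta$.
\end{theorem}

\begin{proof}
Without an attack, $Y^k_t=Z^k_t$ and $\tG^k_t\preceq G^k_{N_k}$. By~\eqref{eq:count} and~\eqref{eq:max}, for large $K$ the false-alarm probability is at most
\[
\sum_{k\ge1}\Big(CN_k^\gamma e^{-(K-C)N_k^{1-\gamma}}+\frac{C}{K^2k^2}\Big).
\]
This tends to zero as $K\to\infty$. Fix $K$ for which it is at most $\delta$.

Now consider any attack. By Lemma~\ref{lem:post} and~\eqref{eq:identity}, we may apply~\eqref{eq:qa} conditionally on $\mathcal F_t$, with $z=\log(t^2/\delta)$. A union bound shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:alltimes}
\Delta_t\le Y^k_t+4\|\tG^k_t\|\sqrt{D_k\log(t^2/\delta)}
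\end{equation}
for all $t\ge2$, where $k=\lceil\log_2t\rceil$. For $t<\tau_K$, the right side is at most $KkL_k+CKL_k\sqrt{\log(t^2/\delta)}$. Since $N_k<2t$, this gives~\eqref{eq:bound}. Finally, an $\epsilon$-stealthy attack has $\QQ(\tau_K<\infty)\le\epsilon+\delta$.
\end{proof}

\begin{corollary}\label{cor:escape}
Suppose that, without an attack, the times at which $x_t\in\mathbf S$ almost surely have positive lower density. Then every $\epsilon$-stealthy attack satisfies $\QQ(x_t\in\mathbf U\text{ for all large }t)\le\epsilon$.
\end{corollary}

\begin{proof}
Consider the event that $\tau_K=\infty$ and the times with $e_t\in\mathbf S$ have positive lower density. It has $\PP$-probability at least $1-\delta$, and so $\QQ$-probability at least $1-\delta-\epsilon$. If it occurs and $x_t\in\mathbf U$ for all large $t$, then $\Delta_t$ grows linearly and~\eqref{eq:bound} fails. The probability in question is thus at most $\epsilon+2\delta$, for every $\delta$.
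\end{proof}

Over a finite horizon, the defender does not need $g$ exactly. We show this for Mat\'ern fields of integer order.

\begin{corollary}\label{cor:inexact}
Let $\varrho(\omega)=\sigma^2(1+\|\omega\|^2)^{-p}$, where $p=s+n/2$ is an integer. Suppose the detector has only a private model $\bar g$ and a known bound $\|\bar g-g\|_\infty\le\zeta$. Then there is a detector with false-alarm probability at most $\delta$ such that, under every attack, with probability at least $1-\delta$,
\[
\Delta_t/t\le C_\delta\big(t^{-\gamma/2}\log t+\zeta/r_t\big)
\]
for all $t\ge2$ before the alarm.
\end{corollary}

\begin{proof}
Here $W^k=\sigma^{-2}(2\pi)^{-n}\int_\X g_1\,(1-\nabla^2)^p\psi^k$, as one checks from~\eqref{eq:PW} by Fourier transform. Let $\bar T^k_t$ be $T^k_t$ computed with $\bar g$. By~\eqref{eq:sob} at order $2p$, the vector $W^k$ changes by at most $C\zeta h_k^{n/2-2p}=C\zeta L_k$. The sum of residuals changes by at most $\zeta(t\|\tG^k_t\|)^{1/2}$. So $\|\bar T^k_t-T^k_t\|\le C_1\zeta L_k$ whenever the first test in~\eqref{eq:detector} is passed. Replace the second test by
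\[
\|\bar T^k_t\|>(\tr\tG^k_t+KkL_k)^{1/2}+C_1\zeta L_k .
\]
The new detector raises an alarm only if~\eqref{eq:detector} holds. Since $\tr\tG^k_t+KkL_k\le C_\delta t$, before its alarm we have
\[
Y^k_t\le KkL_k+C_\delta t\big(\zeta/r_t+\zeta^2/r_t^2\big).
\]
Use~\eqref{eq:alltimes} if $\zeta\le r_t$, and $\Delta_t\le t$ otherwise.
\end{proof}

\subsection{A Necessary Condition for Attainability}

An attacker may stay below the threshold~\eqref{eq:detector} at every level. The small biases that it leaves at different levels can nevertheless be added up.

\begin{theorem}\label{thm:nec}
Consider any plant and controller from Section~\ref{sec:model}, and a damage rate with $\sum_ta_t^2r_t^2=\infty$. For every $\delta>0$ there is a detector $\tau$ with $\PP(\tau<\infty)\le\delta$ such that every attack satisfies
\[
\QQ\Big(\liminf_{t\to\infty}\Delta_t/\bar a_t>0,\ \tau=\infty\Big)=0 .
\]
In particular, the rate is not attainable.
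\end{theorem}

\begin{proof}
Let $b_k=\min(1,a_{N_k}N_k^{\gamma/2})$ and $B_m=\sum_{k\le m}b_k^2$. The sequence $a_t^2t^{\gamma-1}$ is nonincreasing, so Cauchy condensation gives $\sum_ka_{N_k}^2N_k^\gamma=\infty$. Hence $B_m\to\infty$. Also,
\begin{equation}\label{eq:profile}
\bar a_{N_k}\ge N_ka_{N_k}\ge b_kL_k .
\end{equation}
Define
\[
\bar Y_m=\frac1{B_m}\sum_{k\le m}\frac{b_kY^k_{N_k}}{L_k},
\]
and define $\bar Z_m$ in the same way from $Z^k_{N_k}$. By~\eqref{eq:cross} and $2b_kb_l\le b_k^2+b_l^2$, we have $\E\bar Z_m^2\le C_2/B_m$, with or without an attack.

Choose $m_1<m_2<\cdots$ with $B_{m_i}\ge2C_2i^4/\delta$. The event $|\bar Z_{m_i}|>1/i$ then has probability at most $\delta/(2i^2)$. The detector raises an alarm at time $N_{m_i}$ if $\bar Y_{m_i}>1/i$. Without an attack $\bar Y_m=\bar Z_m$, so the false-alarm probability is at most $\delta$.

Now fix an attack. By Borel--Cantelli, $\bar Z_{m_i}\to0$ almost surely. Apply~\eqref{eq:qb} conditionally on $\mathcal F_{N_k}$, and apply~\eqref{eq:count} with $z=1$. The exceptional probabilities are summable in $k$. So, almost surely, for all large $k$,
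\[
\frac{Y^k_{N_k}}{L_k}\ge\frac{Z^k_{N_k}}{L_k}+\frac{\Delta_{N_k}}{L_k}-Ck^6N_k^{-\gamma/2}.
\]
The last term is summable. Suppose that $\Delta_t\ge\theta\bar a_t$ for some $\theta>0$ and all large $t$. Multiply by $b_k/B_{m_i}$, sum over $k\le m_i$, and use~\eqref{eq:profile}. This gives $\liminf_i\bar Y_{m_i}\ge\theta$, so an alarm is raised.

For an $\epsilon$-stealthy attack, it follows that $\QQ(\liminf_t\Delta_t/\bar a_t>0)\le\epsilon+\delta$ for every $\delta$. Hence the rate is not attainable.
\end{proof}

\subsection{A Matching Sensor Attack}

An attack can be effective only if the feedback matters. We formalize this under the following assumption, which was not used above.

\begin{assumption}\label{ass:bounded}
The function $f_0$ is bounded, and the controller is memoryless: $u_t$ is drawn from a fixed kernel $\kappa(\cdot\,|\,e_t)$.
\end{assumption}

Boundedness holds, for example, for continuous dynamics whose state and input arguments saturate. It allows instability on an arbitrarily large region.

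Suppose the controller is connected to an independent, exact simulation of the plant. The pair $(x_t,e_t)$ is then a Markov chain. Its kernel $\Pi_g$ draws $u\sim\kappa(\cdot\,|\,e)$, and then independently draws $x'\sim\mathcal N(f(x,u),I)$ and $e'\sim\mathcal N(f(e,u),I)$.

Let $\nu$ be the uniform density on $\X$. For each $M$ there is a $\beta>0$ such that the density of $\mathcal N(z,I)$ is at least $\beta\nu$ whenever $\|z\|\le\|f_0\|_\infty+M$. Thus $\Pi_g\ge\beta^2\,\nu\otimes\nu$ when $\|g\|_\infty\le M$. By Doeblin's theorem, $\Pi_g$ has a unique invariant law $\mu_g$, and its $j$-step laws are within $(1-\beta^2)^j$ of $\mu_g$ in total variation. Define the \emph{feedback gap}
\[
\Gamma(g)=\int\big(\chi(e)-\chi(x)\big)\,d\mu_g(x,e).
\]
The condition $\Gamma(g)>0$ says that the plant is safer in closed loop than when it receives the same inputs in open loop. It plays the role of the two incremental stability conditions in~\cite{kp22}.

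We first record a form of the standard learning rate that has no logarithmic loss.

\begin{lemma}\label{lem:learn}
Let $f_0$ be bounded, fix $M$, and let $\mathcal M=\{\|g\|_\infty\le M\}$. There are events $E_k$ and estimates $\hat g_k$, determined by the record up to time $N_k$, with $\|\hat g_k\|_\infty\le M$ and $\hat g_k=0$ outside $\X$, such that
\begin{equation}\label{eq:L4}
\sup_x\E_\PP\big[\mathbf 1_{\mathcal M\cap E_k}\|\hat g_k(x)-g(x)\|^4\big]\le Cr_{N_k}^4 .
\end{equation}
Moreover, $\PP$-almost surely on $\mathcal M$, the event $E_k$ holds for all large $k$, and $\|\hat g_k-g\|_\infty\to0$.
\end{lemma}

\begin{proof}
Write $N=N_k$ and $h=h_k$, and fix an integer $q>s$. Take a tensor grid of $q^n$ interior points of the unit cube. Polynomials of degree less than $q$ in each variable are determined by their values on this grid. Surround the grid points by small disjoint subcubes. By continuity of matrix inversion, the subcubes can be chosen so that the following holds. For any probability measures $\mu_i$ carried by them, and any $x$ in the unit cube, there are coefficients $|c_i|\le C$ with $\sum_ic_i\int P\,d\mu_i=P(x)$ for all such polynomials $P$.

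Partition $\X$ into equal cubes of side comparable to $h$, and rescale this pattern into each. Let $E_k$ be the event that every subcube contains at least $cN^{1-\gamma}$ of the points $e_0,\dots,e_{N-1}$. Under $\PP$, given $g\in\mathcal M$, each step enters a given subcube with conditional probability at least a constant times $N^{-\gamma}$. For small $c$, the Chernoff bound gives
\[
\PP(\mathcal M\setminus E_k)\le CN^\gamma e^{-cN^{1-\gamma}},
\]
which is summable in $k$.

As in Lemma~\ref{lem:post}, the posterior of each component of $g(x)$ under $\PP$ is that of a regression with deterministic design. Its variance is at most the mean square error of any linear estimator for that design. On $E_k$, let $\mu_i$ be the empirical measures of the design points in the subcubes of the cube containing $x$. Combine the corresponding averages of the observations with the weights $c_i$. The noise contributes at most $CN^{\gamma-1}$ to the error. By polynomial reproduction and Taylor's theorem for $e^{\mathrm i\omega^Tx}$, the field contributes at most
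\[
C\int\min\{1,(h\|\omega\|)^{2q}\}\,\|\omega\|^{-2s-n}d\omega\le Ch^{2s}.
\]
Hence, on $E_k$, all posterior variances on $\X$ are at most $Cr_N^2$.

Take a grid of mesh at most $1/N$ in $\X$, with at most $CN^n$ points. For $x\in\X$, let $\hat g_k(x)$ be the posterior mean at the nearest grid point, projected onto the ball of radius $M$. On $\mathcal M$, the projection does not increase the error. Gaussian fourth moments and~\eqref{eq:holder} with $s'=s/(2s+n)$ give~\eqref{eq:L4}. The probability that $E_k$ holds and the posterior mean errs by more than $r_N^{1/2}$ at some grid point is at most $CN^ne^{-c/r_N}$. Borel--Cantelli and the uniform continuity of $g$ on $\X$ complete the proof.
\end{proof}

\begin{theorem}\label{thm:suf}
Let Assumption~\ref{ass:bounded} hold, and consider a damage rate with $\sum_ta_t^2r_t^2<\infty$. For every $\epsilon>0$ there is an $\epsilon$-stealthy sensor attack such that
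\[
\QQ(\Delta_t\ge\bar a_t\text{ for all large }t)\ge\PP(\Gamma(g)>0)-\epsilon .
\]
\end{theorem}

\begin{proof}
Choose $M$ and $\Gamma_0>0$ such that $\PP(\mathcal M^c)\le\epsilon/8$ and $\PP(0<\Gamma<\Gamma_0)\le\epsilon/2$. Let $\beta$ correspond to $M$. We will choose, in this order, a small $\lambda\le\min(\beta,1/2)$, a small $\eta>0$, and a large level $k_0$.

\emph{The attack.} Reports are truthful up to time $t_0=N_{k_0}+1$. For $t\ge t_0$, let $p_t=2a_t$. The series condition forces $a_t\to0$, so we may assume $p_t\le1/2$. At times $N_k<t\le N_{k+1}$, the attacker uses the estimate $\hat g_k$ of Lemma~\ref{lem:learn}, computed \emph{from the record}. Let $\varphi_z$ be the density of $\mathcal N(f(z,u_t),I)$, and let $\hat\varphi_z$ be the same density with $\hat g_k$ in place of $g$. Note that $\hat\varphi_z\ge\lambda\nu$.

The attacker keeps a mode $m_t\in\{0,1\}$, with $m_{t_0}=0$. After reading $x_{t+1}$, it acts as follows.
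\begin{itemize}
\item In mode $0$, with probability $1-p_t$ it reports $x_{t+1}$ and stays in mode $0$. Otherwise it draws $e_{t+1}$ from $\hat\varphi_{e_t}$ and enters mode $1$.
\item In mode $1$, with probability $\lambda\nu(x_{t+1})/\hat\varphi_{x_t}(x_{t+1})$ it reports $x_{t+1}$ and returns to mode $0$. Otherwise it draws $e_{t+1}$ from $(\hat\varphi_{e_t}-\lambda\nu)/(1-\lambda)$ and stays in mode $1$.
\end{itemize}
The second rule is the splitting construction of~\cite{nummelin}, applied to the estimated model. In mode $0$ we always have $e_t=x_t$.

Call level $k$ \emph{good} if $\mathcal M\cap E_k$ holds and $\|\hat g_k-g\|_\infty\le\eta$. Let $I_t$ be the indicator that all levels used at times $t_0,\dots,t$ are good. It is determined by $g$ and the record up to time $t-1$. Let $\mathcal E$ be the event that $I_t=1$ for all $t\ge t_0$. By Lemma~\ref{lem:learn}, $\PP(\mathcal E^c)\le\epsilon/4$ for large $k_0$.

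\emph{One-step estimates.} Suppose $I_t=1$. Write $e=e_t$ and $d(z)=\|\hat g_k(z)-g(z)\|\le\eta$. In mode $1$ with $x_t=x$, the next report has the subdensities
\[
J_x=\lambda\nu\,\frac{\varphi_x}{\hat\varphi_x},\qquad
F_x=\frac{1-\int J_x}{1-\lambda}\,(\hat\varphi_e-\lambda\nu)
\]
on the events of returning and staying, respectively. All Gaussian means involved are bounded. Hence $|\varphi_x/\hat\varphi_x-1|\le Cd(x)$ on $\X$, and $|\int J_x-\lambda|\le C\lambda d(x)$. Let $\|\cdot\|_4$ be the norm of $L^4(\varphi_e)$. Using $\lambda\nu\le\varphi_e$, we obtain
\begin{equation}\label{eq:onestep}
\begin{split}
\|\hat\varphi_e/\varphi_e-1\|_4&\le Cd(e),\\
\|(J_x-\lambda\nu)/\varphi_e\|_4&\le Cd(x),\\
\|(F_x+\lambda\nu)/\varphi_e-1\|_4&\le C(d(x)+d(e)).
\end{split}
\end{equation}
These constants do not depend on $\lambda$, $\eta$ or $k_0$. The function $1-\lambda\nu/\varphi_e$ takes values in $[0,1]$ and has mean $1-\lambda$ under $\varphi_e$. So, for $\eta$ small compared with $\lambda$,
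\begin{equation}\label{eq:contract}
\|F_x/\varphi_e\|_4\le(1-\lambda)^{1/4}+C\eta=:\rho_0<1,
\end{equation}
and also $\int J_x\le3/4$.

\emph{Effectiveness.} Fix $g\in\mathcal M$ with $\Gamma(g)\ge\Gamma_0$. Let $\chi_0(x,e)=\chi(e)-\chi(x)$ and
\[
\Phi=\sum_{j\ge0}\big(\Pi_g^j\chi_0-\Gamma(g)\big).
\]
Then $|\Phi|\le2\beta^{-2}$ and $\chi_0+\Pi_g\Phi-\Phi=\Gamma(g)$. Define
\begin{align*}
V_t&=m_t\big(\Phi(x_t,e_t)+2\beta^{-2}+1\big),\\
X_t&=\chi_0(x_t,e_t)+V_{t+1}-V_t .
\end{align*}
Thus $V_t=0$ in mode $0$, and $1\le V_t\le C$ in mode $1$.

Suppose $I_t=1$. In mode $0$, we have $\E[X_t|\mathcal G_t]\ge p_t$ and $\E[X_t^2|\mathcal G_t]\le Cp_t$. In mode $1$, given $u_t$, the pair $(x_{t+1},e_{t+1})$ has on $\{m_{t+1}=1\}$ the subdensity
\begin{equation}\label{eq:product}
(\varphi_x-J_x)(x')\,\frac{(\hat\varphi_e-\lambda\nu)(e')}{1-\lambda}.
\end{equation}
This is within $C(\lambda+\eta)$ of $\varphi_x(x')\varphi_e(e')$ in $L^1$. Therefore
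\[
\E[X_t|\mathcal G_t]\ge\Gamma(g)-C(\lambda+\eta),
\]
with $C$ independent of $\lambda$ and $\eta$. Now fix $\lambda$ and $\eta$ so that the right side is at least $\Gamma_0/2$ and the one-step estimates hold. Take $k_0$ so large that $p_t\le\Gamma_0/2$. In both modes, we then have
\[
\E[X_t|\mathcal G_t]\ge p_t,\qquad\E[X_t^2|\mathcal G_t]\le C\,\E[X_t|\mathcal G_t].
\]

The compensator of $\sum_{t_0\le j<t}I_jX_j$ is thus at least $2\bar a_t-O(1)$ on $\mathcal E$. It also bounds, up to a constant, the predictable variation of the martingale part. By the martingale strong law, that part is negligible compared with the compensator. Since $\sum_{t_0\le j<t}X_j=\Delta_t+V_t$, we conclude that
\begin{equation}\label{eq:effective}
\liminf_t\Delta_t/\bar a_t\ge2\quad\QQ\text{-a.s. on }\mathcal E\cap\{\Gamma\ge\Gamma_0\}.
\end{equation}

\emph{Stealthiness.} Let $\pi_t=\QQ(m_t=1|\mathcal R_t)$ and $o_t=\pi_t/(1-\pi_t)$. Let $\bar J,\bar F$ be the averages of $J_x,F_x$ over the law of $x_t$ given $\mathcal R_t$ and $m_t=1$. Given $\mathcal R_t$, the next report has density
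\[
q_t=(1-\pi_t)\big[(1-p_t)\varphi_e+p_t\hat\varphi_e+o_t(\bar J+\bar F)\big].
\]
The input $u_{t+1}$ carries no further information about the mode or the state. So Bayes' formula gives
\begin{equation}\label{eq:odds}
o_{t+1}=\frac{p_t\hat\varphi_e+o_t\bar F}{(1-p_t)\varphi_e+o_t\bar J}
\le\frac{p_t\hat\varphi_e+o_t\bar F}{(1-p_t)\varphi_e},
\end{equation}
with the densities evaluated at $e_{t+1}$. These filtering recursions define $o_t<\infty$ and $q_t>0$ for every record. We may therefore take their expectations under $\PP$, where $e_{t+1}$ has conditional density $\varphi_e$.

Let $\Omega_t=(\E_\PP I_to_t^4)^{1/4}$ and $\rho=(1+\rho_0)/2$. For large $k_0$, we have $\rho_0/(1-p_t)\le\rho$. Since $I_{t+1}\le I_t$, Minkowski's inequality with~\eqref{eq:onestep}, \eqref{eq:contract} and~\eqref{eq:odds} gives
\begin{equation}\label{eq:Omega}
\Omega_{t+1}\le\rho\,\Omega_t+Cp_t,\qquad\Omega_{t_0}=0 .
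\end{equation}

When the attacker enters or stays in mode $1$, the new state and the new report are conditionally independent; see~\eqref{eq:product}. The new state then has density at most $4\varphi_x$ on good levels. Hence, if $I_t=1$, the law of $x_t$ given $\mathcal R_t$ and $m_t=1$ is a mixture of uniformly bounded densities. Combine this with~\eqref{eq:onestep} and $q_t\ge(1-\pi_t)\varphi_e/2$. For $I_t=1$, we get
\begin{align*}
KL(\varphi_e\|q_t)&\le\int\frac{(q_t-\varphi_e)^2}{q_t}\\
&\le2\int\frac{[p_t(\hat\varphi_e-\varphi_e)+o_t(\bar J+\bar F-\varphi_e)]^2}{\varphi_e}\\
&\le C(p_t+o_t)^2\Big(d(e_t)^2+\int_\X d^2\Big).
\end{align*}
Both $I_t$ and the function $d$ are $\mathcal R_{t-1}$-measurable. Under $\PP$, the report $e_t$ has a bounded density given $\mathcal R_{t-1}$. So Cauchy--Schwarz and~\eqref{eq:L4} give
\[
\E_\PP\big[I_t\,KL(\varphi_e\|q_t)\big]\le C(p_t+\Omega_t)^2r_t^2 .
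\]

Let $\QQ'$ be the law of $g$ and the record that uses $q_t$ when $t\ge t_0$ and $I_t=1$, and uses $\varphi_e$ otherwise. It agrees with $\QQ$ on subsets of $\mathcal E$. Since $r_t$ decreases, \eqref{eq:Omega} gives $r_t\Omega_t\le C\sum_{t_0\le j<t}\rho^{t-j}p_jr_j$. The chain rule and Young's convolution inequality yield
\[
KL(\PP\|\QQ')\le C\sum_{t\ge t_0}a_t^2r_t^2,
\]
with $C$ independent of $k_0$. By Pinsker's inequality, $TV(\PP,\QQ')\le\epsilon/4$ for large $k_0$. For every event $E$ determined by $g$ and the record,
\[
\QQ(E)\ge\QQ'(E\cap\mathcal E)\ge\PP(E)-\epsilon/2 .
\]
Hence the attack is $\epsilon$-stealthy. In the same way, the event in~\eqref{eq:effective} has $\QQ$-probability at least $\PP(\Gamma\ge\Gamma_0)-\epsilon/2\ge\PP(\Gamma>0)-\epsilon$.
\end{proof}

Theorems~\ref{thm:nec} and~\ref{thm:suf} together give the threshold.

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{ass:bounded} hold, and let $\PP(\Gamma(g)>0)>0$. A damage rate $(a_t)$ is attainable if and only if
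\[
\sum_{t\ge1}a_t^2\,t^{-2s/(2s+n)}<\infty .
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:nec} allows actuator attacks, while Theorem~\ref{thm:suf} does not use them. Under the hypotheses of Corollary~\ref{cor:iff}, control of the actuators therefore makes no additional rate attainable.
\end{remark}

\begin{remark}
The amplitude of $g$ does not appear in the series. It does affect the constants, and our bounds deteriorate as it tends to zero. The bounds also concern accumulated damage, and they do not exclude individual undetected excursions.
\end{remark}

\subsection{Nearly LTI Systems}

Let $f_0(x,u)=Ax+Bu$ and $u_t=K_ce_t$. Suppose that $A+BK_c$ is Schur stable and that $A$ has an eigenvalue outside the unit circle. With $g=0$, this is the standard case in which stealthy sensor attacks drive the state to infinity~\cite{mo,kp22}.

Now add the field $g$, with any positive amplitude. Since $g$ is bounded, the time averages of $\|x_t\|^2$ are almost surely bounded without an attack. The state therefore spends a positive fraction of time in some ball. From that ball, it enters $\mathbf S$ in one step with probability bounded below. By the martingale strong law, the hypothesis of Corollary~\ref{cor:escape} holds. Thus, every $\epsilon$-stealthy attacker that does not know $g$ has
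\[
\QQ(\|x_t\|\to\infty)\le\epsilon,
\]
however long it listens before attacking.

\section{Case Study}\label{sec:case}

We evaluate the threshold analytically for a saturated unstable plant with $n=1$:
\begin{align*}
x_{t+1}&=2\sat_\ell(x_t)+u_t+g(x_t)+w_t,\\
u_t&=-2\sat_\ell(e_t).
\end{align*}
Here $\sat_\ell$ clips to $\X=[-\ell,\ell]$, and inputs are restricted to $[-2\ell,2\ell]$. We take $R_{\mathbf S}=\ell/2$ and $\alpha=\ell$. Assumption~\ref{ass:bounded} holds. We claim that $\Gamma(g)\to1$ as $\ell\to\infty$, uniformly over $\|g\|_\infty\le1$.

In the stationary chain with kernel $\Pi_g$, we have $e_{t+1}=g(e_t)+\tilde w_t$, where $\tilde w$ is an independent copy of $w$. Hence $\E\chi(e_0)\to1$, and
\[
|x_{t+1}|\ge2\min(|x_t|,\ell)-z_t,\quad z_t=3+2|\tilde w_{t-1}|+|w_t| .
\]
Let $\theta_t=\theta_1(3/2)^{t-1}$, with $\theta_1$ so large that $\sum_{t\ge1}\mathbb P(z_t>\theta_t/2)\le1/2$. Let $k=O(\log\ell)$ be the first index with $\theta_k\ge\ell$. From any $(x_0,e_0)$, the event $|x_1|\ge\theta_1$ has probability at least $\mathbb P(|w_0|\ge\theta_1)$, and it is independent of $z_1,z_2,\dots$. If it occurs and $z_t\le\theta_t/2$ for all $t\ge1$, then $|x_t|\ge\theta_t$ for $1\le t\le k$. By stationarity,
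\begin{align*}
c\,\mathbb P(|x_0|<\ell)&\le\mathbb P(|x_0|<\ell\le|x_k|)\\
&=\mathbb P(|x_k|<\ell\le|x_0|)\le k\,\mathbb P(z_0>\ell),
\end{align*}
with $c$ independent of $\ell$. The right side tends to zero, which proves the claim.

Fix a large $\ell$. Let $g$ have a Mat\'ern-$3/2$ prior, with amplitude so small that $\PP(\|g\|_\infty\le1)\ge0.99$. Then $\gamma=1/4$, and the results compare as follows.
\begin{itemize}
\item An attacker that knows $g$ can report an exact simulation. It is $0$-stealthy, and $\Delta_t/t\to\Gamma(g)$, which is close to $1$ when $\|g\|_\infty\le1$.
\item For an attacker that must learn $g$, Theorem~\ref{thm:bound} gives $\Delta_t=O(t^{7/8}\log t)$ before the alarm, with high probability.
\item For $b\ge0$, the rate $a_t=t^{-1/8}(\log(t+2))^{-b}$ corresponds to hidden damage of order $t^{7/8}(\log t)^{-b}$. By Corollary~\ref{cor:iff}, it is attainable exactly when $b>1/2$.
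\end{itemize}

\section{Conclusion and Future Work}\label{sec:concl}

We have analyzed stealthy attacks on fully measured nonlinear plants when the attacker's model error is a Gaussian field known to the detector. For every plant and controller in this model, the hidden damage is sublinear in time, even when all signals are compromised. For bounded dynamics and memoryless controllers with a positive feedback gap, the attainable damage rates are exactly those whose product with the learning rate $r_t$ is square summable.

Several cases are not covered. With partial or noisy state measurements, the reported residuals are no longer linear in $g$, and Lemma~\ref{lem:post} does not apply. For unbounded dynamics or controllers with memory, the bounds on the attacker hold, but we have not shown that they are attained. Finally, Corollary~\ref{cor:inexact} gives a guarantee for an imperfectly informed defender, and the exact tradeoff between the knowledge of the two sides remains open.

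\begin{thebibliography}{99}

\bibitem{mo} Y.~Mo and B.~Sinopoli, ``False data injection attacks in control systems,'' in \emph{First Workshop on Secure Control Systems}, 2010.

\bibitem{smith} R.~S. Smith, ``Covert misappropriation of networked control systems: Presenting a feedback structure,'' \emph{IEEE Control Systems Magazine}, vol.~35, no.~1, 2015.

\bibitem{bai} C.-Z. Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol.~82, 2017.

\bibitem{kp22} A.~Khazraei and M.~Pajic, ``Resiliency of nonlinear control systems to stealthy sensor attacks,'' arXiv:2204.03217, 2022.

\bibitem{kp23} A.~Khazraei and M.~Pajic, ``Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks,'' arXiv:2310.04516, 2023.

\bibitem{sk} B.~Satchidanandan and P.~R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proceedings of the IEEE}, vol.~105, no.~2, 2017.

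\bibitem{ws} S.~Weerakkody and B.~Sinopoli, ``Detecting integrity attacks on control systems using a moving target approach,'' in \emph{IEEE Conference on Decision and Control}, 2015.

\bibitem{klearn} A.~Khazraei, S.~Hallyburton, Q.~Gao, Y.~Wang, and M.~Pajic, ``Learning-based vulnerability analysis of cyber-physical systems,'' arXiv:2103.06271, 2021.

\bibitem{mairaj} Q.~Mairaj ud din, S.~G. Bhatti, and Q.~Ahmed, ``Model-free generative stealthy attacks on safety-critical vehicle cyber-physical systems,'' arXiv:2610.31864, 2026.

\bibitem{khojasteh} M.~J. Khojasteh, A.~Khina, M.~Franceschetti, and T.~Javidi, ``Learning-based attacks in cyber-physical systems,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~8, no.~1, pp.~437--449, 2021.

\bibitem{rangi} A.~Rangi, M.~J. Khojasteh, and M.~Franceschetti, ``Learning-based attacks in cyber-physical systems: Exploration, detection, and control cost trade-offs,'' in \emph{Learning for Dynamics and Control}, 2021, arXiv:2011.10718.

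\bibitem{agsv} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant, ``Sample amplification: Increasing dataset size even when learning is impossible,'' in \emph{International Conference on Machine Learning}, 2020.

\bibitem{aghsv} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant, ``On the statistical complexity of sample amplification,'' arXiv:2201.04315, 2022.

\bibitem{gl} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.

\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{kakutani} S.~Kakutani, ``On equivalence of infinite product measures,'' \emph{Annals of Mathematics}, vol.~49, 1948.

\bibitem{pappu} R.~Pappu, B.~Recht, J.~Taylor, and N.~Gershenfeld, ``Physical one-way functions,'' \emph{Science}, vol.~297, 2002.

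\bibitem{vz} A.~van der Vaart and H.~van Zanten, ``Information rates of nonparametric Gaussian process methods,'' \emph{Journal of Machine Learning Research}, vol.~12, 2011.

\bibitem{lm} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Annals of Statistics}, vol.~28, no.~5, 2000.

\bibitem{nummelin} E.~Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, vol.~43, 1978.

\end{thebibliography}

\end{document}
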